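\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Exactly Calibrated Probability Measures for Numerical Solutions:\\
Existence and Optimal Black-Box Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a numerical solver, used as a black box, can be turned into a
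probabilistic method whose stated uncertainty is exactly correct for every input,
and at what cost. The solution has a known a priori bound. Independent calls to
the solver meet a requested tolerance $\eps$ with probability at least $3/4$, may
otherwise be wrong in any way, and have a non-increasing cost $c(\eps)$. We
combine finitely many calls into an output whose error has exactly a prescribed
Gaussian or Pareto law. The expected number of calls is optimal at all tolerances
simultaneously, up to an absolute constant that does not depend on the dimension.
For a scalar solution, a calibrated measure with positive continuous density is
available at finite expected cost if and only if $c$ is integrable at zero. If
$c(\eps)=\eps^{-\gamma}$ with $0<\gamma<1$ and the dimension is fixed, Pareto
errors cost only a constant factor more than one ordinary solve, and so do
Gaussian errors if the solver never fails. We then drop the black-box restriction
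and count point evaluations of $C^r$ data in $d$ variables. For a point value of a
Hamilton--Jacobi equation, calibration is possible if $r>d$ and impossible if
$r<d$. For smooth linear functionals of an elliptic equation with a $C^r$
coefficient on a smooth domain, exactly Gaussian errors are possible for every
$r>0$, at the optimal randomised rate.
\end{abstract}

\section{Introduction and Motivation}

Conrad, Girolami, S\"arkk\"a, Stuart and Zygalakis \cite{CGSSZ} proposed that a
solver for a differential equation should return a probability measure, so that
discretisation error can enter a statistical analysis like any other uncertainty.
They add Gaussian perturbations to an existing solver, prove that its order of
convergence is preserved, and fit the size of the perturbations to an error
indicator. The resulting measure contracts at the right rate. Whether it assigns
the right probabilities is a separate question, and the validity of subsequent
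inference depends on the answer.

The most one could ask for is an output $U$ such that the error $U-u$ has a known
law $\rho$, exactly, whatever the true solution $u$. Every set $A$ then gives a
confidence region $U-A$ of level exactly $\rho(A)$. This paper determines when an
existing solver can be randomised in this way, and how much it costs.

The answer is expressed through one function of the desired law. Let
$e^{-J(\eps)}$ be the mass common to all translates of $\rho$ by vectors of norm at
most $\eps$. Suppose that $u$ has a known bound, and that we know nothing about the
solver except that each call meets its tolerance with probability at least $3/4$.
Our main result, Theorem~\ref{t:main}, states that for Gaussian and Pareto laws
\begin{center}
\emph{the expected number of calls needed at tolerances below $\eps$ is
$J(\eps)$, up to absolute constants.}
\end{center}
One algorithm attains this for all $\eps$ at once. If the solver never fails, then
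$J$ is replaced by $\min\{1,J\}$. The lower bounds hold for every law $\rho$.

Three consequences describe what probabilistic numerical methods can achieve from
an error bound alone. First, there is an order barrier: calibration at finite
expected cost is possible exactly when the cost of the solver is integrable in the
tolerance. A second order error bound for a time integrator suffices, and a first
order bound does not. Secondly, when the solver can fail, the Gaussian is a poor
choice of error law. An exactly Gaussian error of size $\sigma$ then needs order
$\sigma^{-2}$ calls however high the order of the solver, while above the barrier
a law with polynomial tails costs a constant factor in fixed dimension. Thirdly,
calibrating $D$ quantities jointly, with median error $R$, requires tolerance of
order $R/D$ with probability bounded below, whichever error law is used.

The main difficulty is that a solver which can fail never gives certain
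information about $u$. No error estimate, however often repeated, can be trusted,
and the failure probabilities are unknown. Nevertheless their effect on the law of
the output has to cancel exactly. We arrange a rejection sampler in which they
affect only the normalising constant.

\subsection{Review of existing work}

The convergence theory of \cite{CGSSZ} was strengthened in \cite{LSS}, extended to
random time steps in \cite{AG}, and carried over to posterior distributions in
\cite{LST}. These are error bounds, and they do not identify the law of the error.
Scale estimation for filtering solvers is studied in \cite{BHT}, extrapolation from
black-box solvers in \cite{Teymur}, and Bernstein--von Mises asymptotics in
\cite{GW}. Cockayne et al.\ \cite{CGOST} define calibration on average over a
prior, develop tests for it, and note that it is unresolved for probabilistic ODE
solvers. Certain iterative linear solvers are calibrated in that sense under a
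Gaussian prior \cite{CIOR}. We require calibration for each fixed input, with
probability referring only to the randomisation in the method.

Our tools come from exact simulation. When errors are bounded with certainty, the
idea of refining an approximation until a rejection step can be decided is
classical \cite{Devroye,BPeR}. In that case our contribution is the sharp cost.
We also use randomised telescoping sums \cite{RG}, Poisson thinning \cite{BPR}, and
random walk tests of the kind used in computing with noisy information
\cite{FRPU}. Lemma~\ref{l:coin} is an elementary relative of the Bernoulli
factories of \cite{KO,NP,LKPR}. Unbiased estimation for discretised inverse
problems is treated in \cite{ARV}; we shall see that calibration is strictly harder
than unbiasedness. Approximations whose law depends only on the exact answer also
appear in cryptography, as functionally private approximations \cite{FIMNSW}, and
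the factor $D$ has an analogue in differential privacy \cite{HT}. To our knowledge,
the exact construction for solvers that can fail, the optimal costs, and the
impossibility results below are new.

Section~\ref{s:exact} formulates and proves the main theorem.
Section~\ref{s:stat} treats general calibrated measures and Bayesian inference.
Section~\ref{s:pde} allows arbitrary algorithms for two partial differential
equations (PDEs). The order barrier is intrinsic to one of them and can be
circumvented for the other.

\section{Probability Measures via Exact Error Laws}\label{s:exact}

\subsection{Black-box solvers: general formulation}

Let $(\cV,\|\cdot\|)$ be a non-zero separable Banach space and let $u\in\cV$ be the
quantity to be computed. It may be a solution of a differential equation, or a
vector of observations of one.

\begin{assumption}\label{a:solver}
We know $B$ with $\|u\|\le B$. A call to the solver at tolerance $\eps$ returns a
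fresh independent draw $Y$ from an unknown law $P_\eps$ on $\cV$, and
\begin{equation}\label{e:solver}
\PP(\|Y-u\|\le\eps)\ge 3/4 .
\end{equation}
A call with $\eps<B$ costs $c(\eps)\in[0,\infty)$, where $c$ is non-increasing. A
call with $\eps\ge B$ is answered by $0$, is not counted, and has $c(\eps)=0$.
\end{assumption}

We call any such solver a \emph{Monte Carlo solver}, and say that it is
\emph{certified} if the probability in \eqref{e:solver} is one. Deterministic
methods with explicit error bounds are certified. By Markov's inequality,
randomised methods with explicit mean square bounds are Monte Carlo solvers.

Let $\cV$ be continuously embedded in a separable Banach space $\cX$, and let
$\rho$ be a probability measure on $\cX$. In finite dimensions we take $\cX=\cV$.
A \emph{wrapper} is a randomised procedure that calls the solver at adaptively
chosen tolerances, halts almost surely, and returns $U\in\cX$. Only the calls are
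charged. The wrapper has \emph{exact error $\rho$} for a class of solvers if
\[
U-u\sim\rho\qquad\text{for every $\|u\|\le B$ and every solver for $u$ in the class.}
\]
Let $N(\eps)$ be the number of calls made at tolerances strictly below $\eps$.
Writing $\rho_x=\rho(\cdot-x)$, define
\begin{equation}\label{e:J}
e^{-J(\eps)}=\sup\bigl\{\nu(\cX):\ \nu\text{ is a measure with }
\nu\le\rho_x\text{ whenever }\|x\|\le\eps\bigr\}.
\end{equation}

Bounds on $N$ give bounds on cost. If the calls have tolerances $\eps_i$, then the
total cost is $\int_0^\infty\#\{i:c(\eps_i)>y\}\,dy$, and each set $\{c>y\}$ is an
initial interval of $(0,B)$. Hence, for continuous non-decreasing $G$ with $G(0)=0$,
\begin{equation}\label{e:cost}
\E N(\eps)\le G(\eps)\ \text{ for all }\eps<B
\quad\Longrightarrow\quad
\E(\mathrm{cost})\le\int_0^B c\,dG,
\end{equation}
and the same holds with both inequalities reversed.

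\subsection{Optimal cost result}

The upper bounds concern two types of error law, each with an explicit function
$\omega$. In both cases $\tau$ is defined by $\omega(\tau)=1$.

\begin{assumption}\label{a:law}
One of the following holds.
\begin{itemize}
\item[(a)] The law $\rho$ is centred Gaussian, and its Cameron--Martin space $\cH$
contains $\cV$. With $\hat x(\xi)\sim\cN(0,|x|_\cH^2)$ denoting the Paley--Wiener
functional of $x$, the Gaussian width $w=\E\sup_{\|x\|\le1}\hat x(\xi)$ is finite,
the supremum being over a countable dense set. We put
\[
s=\sup_{\|x\|\le1}|x|_\cH,\qquad \omega(t)=wt+s^2t^2 .
\]
\item[(b)] We have $\cV=\R^D$ with any norm, and $\rho$ has a density $e^{-\varphi}$
with $|\varphi(y)-\varphi(y')|\le\omega(\|y-y'\|)$. Here $\omega$ is concave,
increasing and unbounded, $\omega(0)=0$, and $\omega(t)\le2t/\tau$.
\end{itemize}
\end{assumption}

For $\cN(0,\sigma^2I)$ on Euclidean $\R^D$ we have $w\asymp\sqrt D/\sigma$ and
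$s=1/\sigma$. Case (a) also covers Gaussian random fields, for instance when $\cV$
is a Hilbert space whose embedding in $\cH$ is Hilbert--Schmidt. Case (b) covers
the Laplace and Student laws, and the \emph{Pareto laws}
\begin{equation}\label{e:pareto}
\rho(dy)\propto(1+\|y\|/R)^{-\alpha}\,dy,\qquad \alpha\ge2D,\qquad
\omega(t)=\alpha\log(1+t/R).
\end{equation}
In Sections~\ref{s:exact} and~\ref{s:stat}, $K$ is an absolute constant whose value
may vary. Unless stated otherwise, the constants implied by $\asymp$ are also
absolute.

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:solver} hold. The following bounds hold simultaneously for
all $0<\eps<B$.
\begin{itemize}
\item[(i)] Let $\rho$ be arbitrary, and run a wrapper on the solver for $u=0$ that
always returns $0$. If the wrapper has exact error $\rho$ for all Monte Carlo
solvers, then $\E N(\eps)\ge J(\eps)/\log4$. If it has exact error $\rho$ for all
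certified solvers, then $\PP(N(\eps)\ge1)\ge1-e^{-J(\eps)}$.
\item[(ii)] Under Assumption~\ref{a:law}, there is a wrapper which, for all Monte
Carlo solvers, has exact error $\rho$ and satisfies $\E N(\eps)\le K\omega(\eps)$.
There is also a wrapper which, for all certified solvers, has exact error $\rho$
and satisfies $\E N(\eps)\le K\min\{1,\omega(\eps)\}$.
\item[(iii)] For the Gaussian laws in (a) and the Pareto laws \eqref{e:pareto}, we
have $\omega\le6J$. For these laws the least worst-case expected cost of exact
error $\rho$ is therefore
\[
\asymp\int_0^Bc\,d\omega\quad\text{for Monte Carlo solvers},\qquad
\asymp\int_0^Bc\,d\min\{1,\omega\}\quad\text{for certified solvers}.
\]
\end{itemize}
\end{theorem}

For a certified solver the cost is essentially the average of $c$ over $(0,\tau)$:
tolerances below a small $\eps$ must be used, but only with probability of order
$\eps/\tau$. A solver that can fail must also be called repeatedly at coarse
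tolerances, and the number of repetitions is set by the tail of $\rho$. We prove
(i) and (iii) now, and (ii) in the next two subsections.

\begin{proof}[Proof of (i) and (iii)]
Fix $\eps<B$ and $\|x\|\le\eps$. Consider the solver that returns $0$ at tolerances
at least $\eps$, and at smaller tolerances returns $x$ with probability $3/4$ and
$0$ otherwise. This is a Monte Carlo solver for $u=x$. Couple a run of the wrapper
on this solver with a run on the zero solver, using the same internal randomness.
Given that randomness, the two runs coincide with probability at least
$4^{-N(\eps)}$, where $N$ refers to the second run. Thus
\[
\rho_x(A)\ge\E\bigl[4^{-N(\eps)}\mathbf 1_A(U)\bigr]\qquad\text{for all Borel }A .
\]
The measure on the right does not depend on $x$. By \eqref{e:J} and Jensen's
inequality, $e^{-J(\eps)}\ge\E4^{-N(\eps)}\ge4^{-\E N(\eps)}$. For the second claim
let the solver always return $x$ at tolerances below $\eps$. It is then certified,
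and the same argument gives $e^{-J(\eps)}\ge\PP(N(\eps)=0)$. This proves (i).

In case (a), the map $x\mapsto\hat x(\xi)$ is almost surely linear and bounded on a
countable dense rational subspace of $\cV$. We use its continuous extension, and
call its norm $L=L(\xi)$. Gaussian concentration \cite{Ledoux} gives
\begin{equation}\label{e:conc}
\E e^{\lambda(L-w)}\le e^{\lambda^2s^2/2},\qquad\lambda\in\R .
\end{equation}
By the Cameron--Martin formula, $d\rho_x/d\rho=\exp(\hat x-|x|_\cH^2/2)$. Any $\nu$
in \eqref{e:J} therefore has $d\nu/d\rho\le e^{-\eps L}$, and \eqref{e:conc} gives
$J(\eps)\ge w\eps-s^2\eps^2/2$. Using $x$ and $-x$ together we also have
$d\nu/d\rho\le e^{-|x|_\cH^2/2}$, so $J(\eps)\ge s^2\eps^2/2$. Adding the first
bound to twice the second gives $3J\ge\omega/2$.

For \eqref{e:pareto}, the infimum of the translated unnormalised densities is
\[
\bigl(1+(\|y\|+\eps)/R\bigr)^{-\alpha}
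=(1+\eps/R)^{-\alpha}\bigl(1+\|y\|/(R+\eps)\bigr)^{-\alpha}.
\]
Integrating and rescaling gives $J(\eps)=(\alpha-D)\log(1+\eps/R)\ge\omega(\eps)/2$.
The cost formulae now follow from (i), (ii) and \eqref{e:cost}.
\end{proof}

\subsection{Bounded unbiased estimators}

We first estimate Lipschitz functions of $u$ without bias. The estimators must be
bounded on every run, including runs in which the solver fails, because they will
be used as probabilities.

\begin{lemma}\label{l:coin}
Let $\chi\in C^\infty[0,1]$. From independent Bernoulli$(p)$ variables one can form
an unbiased estimator of $\chi(p)$ whose absolute value, and whose expected number
of inputs, are bounded by a constant depending only on $\chi$.
\end{lemma}

\begin{proof}
Extend $\chi$ to a smooth $2$-periodic function, so that
$\chi(p)=\sum_n\chi_ne^{i\pi np}$ with $\sum_n(1+n^2)|\chi_n|<\infty$. For $n\ne0$
put $\lambda=\pi^2n^2$ and $\beta=(1+1/\lambda)^{1/2}$. Draw
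$M\sim\mathrm{Poisson}(\lambda\beta)$ and inputs $I_1,\dots,I_M$, and set
\[
E_n=e^{\lambda(\beta-1)}\prod_{l=1}^M\frac{1+i\pi nI_l/\lambda}{\beta},
\qquad E_0=1 .
\]
Then $\E E_n=e^{i\pi np}$, $|E_n|\le e^{1/2}$ and $\E M\le\lambda+1/2$. With
$S=\sum_n|\chi_n|$, choose $n$ with probability $|\chi_n|/S$ and return the real
part of $SE_n\chi_n/|\chi_n|$.
\end{proof}

From now on fix smooth functions $\psi:[0,1]\to[0,1]$ and $\chi:[0,1]\to\R$ with
\[
\psi=0\text{ on }[0,\tfrac14],\qquad\psi=1\text{ on }[\tfrac34,1],\qquad
\chi(p)=1/p\text{ on }[\tfrac12,1].
\]

\begin{lemma}\label{l:lip}
There is an absolute constant $K_0\ge1$ with the following property. For every
$\Lambda$-Lipschitz $g:\cV\to[-1,1]$, there is an estimator $\hat g$ which, for
every Monte Carlo solver, satisfies
\[
\E\hat g=g(u),\qquad|\hat g|\le K_0,\qquad\E N(\eps)\le K_0\min\{1,\Lambda\eps\}.
\]
\end{lemma}

\begin{proof}
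For $i\ge0$ let $Z_i=g(Y)$, where $Y$ is a call at tolerance $2^{-i}/\Lambda$. Put
$T_i(z)=\PP(Z_i>z)$ and define the smoothed median
\[
m_i=-1+\int_{-1}^1\psi(T_i(z))\,dz .
\]
By \eqref{e:solver}, $\psi(T_i(z))$ equals $1$ for $z<g(u)-2^{-i}$ and $0$ for
$z>g(u)+2^{-i}$. Hence $|m_i-g(u)|\le2^{-i}$. Moreover
\[
m_{i+1}-m_i=\int_\R H_i(z)\,dz,\qquad H_i=\psi\circ T_{i+1}-\psi\circ T_i,
\]
and $H_i(z)=0$ unless $|z-g(u)|\le2^{-i}$.

We do not know where this short interval lies, so we use the solver to sample it.
Let $\zeta_i$ be a copy of $Z_i$ plus an independent uniform variable on
$[-2^{1-i},2^{1-i}]$. Its density is $2^{i-2}q_i(z)$, where
$q_i(z)=\PP(|Z_i-z|\le2^{1-i})$. Wherever $H_i(z)\neq0$ we have $q_i(z)\ge3/4$, and
so $q_i(z)\chi(q_i(z))=1$. Therefore
\[
\E\bigl[\chi(q_i(\zeta_i))H_i(\zeta_i)\bigr]=2^{i-2}(m_{i+1}-m_i).
\]
Let $\zeta$ be uniform on $[-1,1]$ and let $\PP(I=i)=2^{-i-1}$. Summing over $i$
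gives
\begin{equation}\label{e:tele}
g(u)=\E\Bigl[-1+2\psi(T_0(\zeta))
+8\chi(q_I(\zeta_I))\bigl\{\psi(T_{I+1}(\zeta_I))-\psi(T_I(\zeta_I))\bigr\}\Bigr].
\end{equation}
Given $(\zeta,I,\zeta_I)$, each argument of $\psi$ or $\chi$ here is the probability
of an event that can be observed with one fresh call. Replace the four function
values by independent estimators from Lemma~\ref{l:coin}, and call the result
$\hat g$. It is unbiased and bounded by an absolute constant. Given $I$, it uses at
most $K$ calls on average, all at tolerances at least $2^{-I-1}/\Lambda$. Finally,
$\PP(2^{-I-1}<\Lambda\eps)\le2\Lambda\eps$.
\end{proof}

We enlarge $K_0$ so that it also bounds the estimator $\hat\chi$ from
Lemma~\ref{l:coin}, and put $\kappa=2K_0$.

\subsection{Construction of the optimal wrapper}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
The wrapper perturbs one output $v$ of the solver by a random $\xi$. It accepts
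$v+\xi$ with a probability that changes the law of $\xi$ to $\rho_{u-v}$.

\medskip\noindent\emph{Step 1: the likelihood ratio.}
In both cases of Assumption~\ref{a:law},
\begin{equation}\label{e:omega}
\omega(2t)\le4\omega(t),\qquad\min\{1,t/\tau\}\le2\min\{1,\omega(t)\}.
\end{equation}
In case (b) this follows from concavity. In case (a), the inequality
$\E|\hat x|\le w$ for $\|x\|\le1$ gives $s\le\sqrt{\pi/2}\,w$. Together with
$w\tau+s^2\tau^2=1$ this gives $w\tau\ge1/2$, and hence \eqref{e:omega}.

Put $\ell(\xi,x)=\hat x(\xi)$ in case (a), and
$\ell(\xi,x)=\varphi(\xi)-\varphi(\xi-x)$ in case (b). Then
\begin{equation}\label{e:tilt}
e^{\ell(\xi,x)}\rho(d\xi)=C(x)\rho_x(d\xi),\qquad C(x)\ge1 .
\end{equation}
We claim that there is a function $b=b(\xi)\ge0$ with
\begin{equation}\label{e:b}
|\ell(\xi,x)|\le\kappa\omega(\|x\|)+b,\qquad
\mathrm{Lip}\,\ell(\xi,\cdot)\le\frac{\kappa(2+b)}{\tau},\qquad
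\int e^{\kappa b}\,d\rho\le2 .
\end{equation}
In case (b) take $b=0$. In case (a) take $b=Z^2/(4\kappa)$, where $Z=(L-w)_+/s$.
The first bound follows from $Lt\le wt+Zst\le wt+\kappa s^2t^2+b$. The second
follows from $L\le(1+Z)/\tau$ and $Z\le\kappa+b$. For the third, \eqref{e:conc}
gives $\PP(Z>z)\le e^{-z^2/2}$, whence $\E e^{Z^2/4}\le2$.

Let $[y]_A$ denote $y$ clipped to $[-A,A]$. For $j\ge0$ put $A_j=b+\kappa2^j$ and
$t_j=\omega^{-1}(2^j)$. For fixed $\xi$, define functions of $x$ by
\[
g_*=\frac{[\ell]_{A_0}}{A_0},\qquad
g_j=\frac{[\ell]_{A_{j+1}}-[\ell]_{A_j}}{\kappa2^j}.
\]
They take values in $[-1,1]$ and are $\Lambda$-Lipschitz with
$\Lambda=(2+b)/\tau$. By \eqref{e:b},
\begin{equation}\label{e:layers}
\ell=A_0g_*+\sum_{j\ge0}\kappa2^jg_j,\qquad g_j(x)=0\ \text{ if }\|x\|\le t_j .
\end{equation}
Given $v$, we write $\hat g_*$ and $\hat g_j$ for the estimators of $g_*(u-v)$ and
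$g_j(u-v)$ supplied by Lemma~\ref{l:lip}.

\medskip\noindent\emph{Step 2: tests for a bad centre.}
Given $v$, \emph{test $j$} is a walk on the integers started at $1$. At each step,
call the solver at tolerance $t_j/4$. Move up if the answer is further than $t_j/2$
from $v$, and down otherwise. Stop at $0$ or $j+2$, and raise an \emph{alarm} in the
latter case. Let $p_j$ be the probability of an alarm and $n_j$ the expected number
of steps. These numbers are unknown, but they do not depend on $\xi$. With
$\Delta=\|u-v\|$ we have
\begin{equation}\label{e:test}
\begin{aligned}
&p_j\le3^{-j-1}\ \text{ and }\ n_j\le2&&\text{if }\Delta\le t_j/4,\\
&p_j\ge2/3&&\text{if }\Delta>t_j,\\
&n_j\le(j+2)^2&&\text{always}.
\end{aligned}
\end{equation}
Indeed, the probability of an upward step is at most $1/4$ in the first case and at
least $3/4$ in the second, so these are the usual gambler's ruin bounds. For the
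last line, if upward steps have probability at least $1/2$, then the square of the
position increases by at least one per step on average. Otherwise the same is true
of the squared distance from $j+2$. Combining \eqref{e:layers} and \eqref{e:test},
\begin{equation}\label{e:cancel}
p_j\,\chi(p_j)\,g_j(u-v)=g_j(u-v)\qquad\text{for all }v,\ \xi,\ j .
\end{equation}

\medskip\noindent\emph{Step 3: the algorithm.}
Repeat the following trial independently until one is accepted. A rejection ends
the trial at once, and every estimator and test uses fresh randomness.
\begin{enumerate}
\item Obtain $v$ from a call at tolerance $\tau/4$. Reject if $\|v\|>2B$.
\item Draw $\xi$ from $\tilde\rho=e^{K_0b}\rho/C_0$, where $C_0\in[1,2]$ is the
normalising constant.
\item Perform a Poisson$(2K_0A_0)$ number of rounds. In each, compute $\hat g_*$
and reject with probability $\frac12(1-\hat g_*/K_0)$.
\item For $j=0,1,\dots$ in this order, while $t_j<3B$, perform a
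Poisson$(4K_0^2\kappa2^j)$ number of rounds. In each, run test $j$. If it raises an
alarm, compute $\hat g_j$, compute an estimator $\hat\chi$ of $\chi(p_j)$ from
further runs of test $j$, and reject with probability
\[
\frac12-\frac{\hat g_j\hat\chi}{4K_0^2}\in\Bigl[\frac14,\frac34\Bigr].
\]
\item Accept, and return $U=v+\xi$.
\end{enumerate}

\noindent\emph{Step 4: exactness.}
Fix $\xi$ and $v$ with $\|v\|\le2B$. A Poisson$(\lambda)$ number of independent
rounds, each rejecting with probability $q$, is survived with probability
$e^{-\lambda q}$. So stage~3 is survived with probability
$\exp\{-K_0(b+\kappa)+A_0g_*(u-v)\}$. By \eqref{e:cancel}, a round at level $j$ of
stage~4 rejects with probability $p_j/2-g_j(u-v)/(4K_0^2)$. That level is therefore
survived with probability
\[
\exp\bigl\{-2K_0^2\kappa2^jp_j+\kappa2^jg_j(u-v)\bigr\}.
\]
The omitted levels have $t_j\ge3B\ge\Delta$, so they contribute nothing to
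\eqref{e:layers}. Multiplying, the probability of acceptance given $(v,\xi)$ is
\[
W(v)\,e^{-K_0b(\xi)}\,e^{\ell(\xi,u-v)},\qquad
W(v)=\exp\Bigl\{-K_0\kappa-2K_0^2\kappa\sum_{j:\,t_j<3B}2^jp_j\Bigr\}.
\]
All the unknown failure probabilities are in $W(v)$, which does not depend on $\xi$.
By \eqref{e:tilt},
\[
\PP(\xi\in\cdot\,,\ \text{accept}\mid v)=C_0^{-1}W(v)C(u-v)\,\rho_{u-v}.
\]
Given $v$ and acceptance, $U-u=\xi-(u-v)$ thus has law $\rho$, however inaccurate
$v$ may be.

With probability at least $3/4$ we have $\Delta\le\tau/4=t_0/4$. In that event
$\|v\|\le2B$ (recall that $v=0$ if $\tau/4\ge B$), and $\sum_j2^jp_j\le1$ by
\eqref{e:test}. Each trial is therefore accepted with probability at least $1/K$.

\medskip\noindent\emph{Step 5: the number of calls.}
By Wald's identity it suffices to consider one trial. The call in stage~1 counts
towards $N(\eps)$ only if $\eps>\tau/4$, and then $1\le16\omega(\eps)$.

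Next consider the estimators $\hat g_*$ and $\hat g_j$. Each computation of a
$\hat g_j$ is followed by rejection with probability at least $1/4$. Over all levels
together, there are thus at most four such computations on average. Stage~3 adds at
most $2K_0(b+\kappa)$ computations on average. By Lemma~\ref{l:lip}, their
contribution to $\E N(\eps)$ given $\xi$ is at most $K(1+b)^2\min\{1,\eps/\tau\}$.
Since $\kappa=2K_0$, \eqref{e:b} gives $\int(1+b)^2d\tilde\rho\le K$. By
\eqref{e:omega}, the calls counted so far contribute at most
$K\min\{1,\omega(\eps)\}$.

It remains to count calls made inside tests. Fix $(v,\xi)$ and let $\pi_j$ be the
probability of reaching level $j$. The expected number of test calls at that level,
including those for $\hat\chi$, is at most $K2^j\pi_jn_j$. We claim that
$\pi_jn_j\le K$. By \eqref{e:test} this is clear if $\Delta\le t_j/4$ or $j<6$.
Otherwise \eqref{e:omega} gives $t_{j-6}\le t_j/8<\Delta$, so that $p_{j-6}\ge2/3$
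and each round at level $j-6$ rejects with probability at least $1/6$. Then
\[
\pi_jn_j\le\exp(-2^{j-6}/6)\,(j+2)^2\le K .
\]
The test calls at level $j$ count towards $N(\eps)$ only if $t_j<4\eps$, which
implies $2^j<16\omega(\eps)$. Summing $K2^j$ over these levels gives at most
$K\omega(\eps)$. This proves the assertion for Monte Carlo solvers.

For certified solvers, $\Delta\le\tau/4$ almost surely, so every $g_j(u-v)$
vanishes. We omit stage~4. Step~4 remains valid with $W=e^{-K_0\kappa}$, and there
are no test calls to count.
\end{proof}

\subsection{Examples and the effect of dimension}

\begin{example}\label{x:power}
Let $c(\eps)=\eps^{-\gamma}$ on $(0,B)$ with $0<\gamma<1$. This describes a time
integrator of order $1/\gamma>1$. It also describes a finite element method with
error $h^k$ and work $h^{-d}$, when $\gamma=d/k<1$. Allow constants to depend on
$\gamma$, $B$, $D$ and $\alpha$, and let $\sigma\to0$. Theorem~\ref{t:main} gives the
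following optimal costs on Euclidean $\R^D$.
\begin{center}
\begin{tabular}{lcc}
&certified solver&Monte Carlo solver\\\hline
error $\cN(0,\sigma^2I)$&$\sigma^{-\gamma}$&$\sigma^{-2}$\\
Pareto error with $R=\sigma$&$\sigma^{-\gamma}$&$\sigma^{-\gamma}$
\end{tabular}
\end{center}
In three of the four cases, an exact error law costs a constant multiple of one call
at tolerance $\sigma$.
\end{example}

For certified solvers we can also optimise over all error laws. Write
\[
\bar c(t)=\frac1t\int_0^tc(\eps)\,d\eps .
\]

\begin{theorem}\label{t:dim}
Let $\cX=\cV$, and consider wrappers that have an exact error law for all certified
solvers. If $\dim\cV=D<\infty$, the least worst-case expected cost over all laws with
$\rho(\|y\|\le R)\ge1/2$ is $\asymp\bar c(R/D)$. If $\dim\cV=\infty$, no such wrapper
exists, for any $\rho$.
\end{theorem}

A black-box wrapper can thus give an exact error law on an infinite dimensional
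space only in a norm weaker than the one in which the solver is accurate.

\begin{proof}
Take \eqref{e:pareto} with $\alpha=2D$. The law of $\|y\|/R$ is invariant under
inversion, so its median is one. Also $\omega(\eps)\le2D\eps/R$. The upper bound
follows from Theorem~\ref{t:main}(ii) and \eqref{e:cost}.

For the lower bound, let $\nu$ be as in \eqref{e:J}, with mass $m$. Convolving $\rho$
and $\nu$ with the same smooth kernel of small support preserves the domination and
increases $R$ arbitrarily little. We may therefore assume that both have continuous
densities, denoted by the same letters. The bijection
$T(y)=y+\eps y/\max\{R,\|y\|\}$ moves points by at most $\eps$, so
$\rho(Ty)\ge\nu(y)$. Its Jacobian is $(1+\eps/R)^D$ on $\{\|y\|<R\}$, and at least
one elsewhere. Hence
\[
1=\int\rho(Ty)\det T'(y)\,dy\ge m+\frac{D\eps}{R}\,\nu(\|y\|\le R)
\ge m+\frac{D\eps}{R}\Bigl(m-\frac12\Bigr).
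\]
It follows that $1-e^{-J(\eps)}\ge\frac14\min\{1,D\eps/R\}$. Now apply
Theorem~\ref{t:main}(i) and \eqref{e:cost}.

In infinite dimensions, the ball of radius $\eps$ contains an infinite
$\eps/2$-separated sequence $(x_i)$. If $\nu\neq0$, some open ball $A$ of radius
$\eps/4$ has $\nu(A)>0$. The disjoint sets $A-x_i$ then all have $\rho$-measure at
least $\nu(A)$, which is impossible. So $J(\eps)=\infty$ for every $\eps$. By
Theorem~\ref{t:main}(i), a wrapper would almost surely use arbitrarily small
tolerances on the zero solver, and would not halt.
\end{proof}

\section{Calibration and Statistical Inference}\label{s:stat}

\subsection{Existence of calibrated measures}

A probabilistic method may choose the shape and width of its output measure from
what it has computed, so a fixed error law is more than calibration requires. We
now show that this freedom does not move the order barrier. Let the unknown $u$ be a
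real number, and let a method return a probability measure on $\R$ with distribution
function $F$. We call the method \emph{calibrated} if the measure always has a
positive continuous density and, for every input, $F(u)$ is uniform on $[0,1]$.

\begin{theorem}\label{t:iff}
Let Assumption~\ref{a:solver} hold with $\cV=\R$. The following are equivalent.
\begin{itemize}
\item[(i)] $\int_0^Bc(\eps)\,d\eps<\infty$.
\item[(ii)] Some wrapper is calibrated, with bounded expected cost, for all Monte
Carlo solvers.
\item[(iii)] Some wrapper is calibrated, with finite expected cost, for all
deterministic certified solvers.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Take $U$ with exact error $\cN(0,\sigma^2)$ and return $\cN(U,\sigma^2)$.
This is calibrated. Its expected cost is at most $K\int_0^Bc\,d\omega<\infty$, since
$\omega$ is Lipschitz on $[0,B]$. So (ii) holds, and (ii) implies (iii).

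Assume (iii). Compare the zero solver for $u=0$ with the solver for $u=\eps$ that
returns $0$ at tolerances at least $\eps$, and $\eps$ otherwise. The two runs agree
unless $N(\eps)\ge1$, and $F(u)$ has mean $1/2$ in each. Hence, for the zero solver,
\[
\PP(N(\eps)\ge1)\ge\E[F(\eps)-F(0)].
\]
By Fatou's lemma, $\liminf_{\eps\to0}\E N(\eps)/\eps\ge\E F'(0)>0$. The lower bound in
\eqref{e:cost} now shows that $c$ is integrable at zero.
\end{proof}

\begin{remark}
At the barrier, as for the Euler method, little is lost by settling for approximate
calibration. Take a certified solver and $\rho=\cN(0,\sigma^2)$, and stop the wrapper
if it requests a tolerance below $\eta\sigma$, where $0<\eta<1$. By
Theorem~\ref{t:main}(ii), this changes the output law by at most $K\eta$ in total
variation. For $c(\eps)=1/\eps$, applying \eqref{e:cost} to
$c(\max\{\eps,\eta\sigma\})$ bounds the expected cost by
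$K\sigma^{-1}\log(e/\eta)$.
\end{remark}

\subsection{Bayesian posterior inference}

Suppose that we observe $y\sim\cN(u(\theta),\Gamma)$ in $\R^D$, with $\Gamma$ positive
definite, and have a prior $\mathbb Q$ for $\theta$. The approach of \cite{CGSSZ} is
to average the likelihood over the random output of the solver. With an exact error
law, this removes discretisation bias altogether. We use the norm
$\|x\|=|\Gamma^{-1/2}x|$.

\begin{corollary}\label{c:bayes}
Let Assumption~\ref{a:solver} hold for each $u(\theta)$, let $0<t<1$, and let
$U(\theta)$ have exact error $\cN(0,t\Gamma)$. Let $\hat L(\theta)$ be the density of
$\cN(U(\theta),(1-t)\Gamma)$ at $y$. Then $\E\hat L(\theta)\,\mathbb Q(d\theta)$ is
proportional to the exact posterior, and
\[
\frac{\E\hat L(\theta)^2}{(\E\hat L(\theta))^2}
=(1-t^2)^{-D/2}\exp\Bigl(\frac{t}{1+t}\|y-u(\theta)\|^2\Bigr).
\]
With a certified solver, $\hat L(\theta)$ can be computed at expected cost at most
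$K\bar c(\sqrt{t/D})$.
\end{corollary}

\begin{proof}
Both moments are Gaussian convolutions, and the first is the density of
$\cN(u(\theta),\Gamma)$ at $y$. Here $w\le\sqrt{D/t}$ and $s=t^{-1/2}$, so
$\min\{1,\omega(\eps)\}\le2\min\{1,\eps\sqrt{D/t}\}$. Apply
Theorem~\ref{t:main}(ii) and \eqref{e:cost}.
\end{proof}

Since $\hat L$ is positive and unbiased, pseudo-marginal MCMC \cite{AR} based on it
leaves the exact posterior invariant. For a non-Gaussian $\rho$, add an independent
draw from $\rho$ to $y$. Averaging the original likelihood over $U(\theta)$ then
gives the exact posterior conditional on the perturbed data, so credible sets have
their nominal coverage on average over the prior.

\section{Calibrated Solvers for Partial Differential Equations}\label{s:pde}

We now allow arbitrary randomised algorithms. They learn about the data of the
equation only through adaptively chosen point evaluations. As is usual in
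information-based complexity \cite{Novak}, cost means the number of evaluations, and
all other computation is free. The data lie in a ball of the H\"older space
$C^r(\R^d)$, $r>0$. In this section constants may depend on the problem, but not on
the particular data or on the resolution.

Interpolating such data gives a certified solver with $c(\eps)=K\eps^{-d/r}$ for both
problems below. The black-box barrier thus lies at $r=d$. We ask whether an algorithm
designed for the equation can pass it.

\subsection{A Hamilton--Jacobi equation}

Consider $\partial_tu+|\nabla u|=0$ on $\R^d$, with $u(\cdot,0)=g$ and
$\|g\|_{C^r}\le1$. By the Hopf--Lax formula, the viscosity solution at $x=0$, $t=1$ is
\[
Q(g)=\min_{|x|\le1}g(x).
\]

\begin{theorem}\label{t:hj}
If $r>d$ and $0<\sigma\le1$, there is an algorithm whose output has law
$\cN(Q(g),\sigma^2)$ for every $g$, with expected cost at most $K\sigma^{-d/r}$. If
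$r<d$, no algorithm with finite expected cost is calibrated for $Q$.
\end{theorem}

For $d/2<r<d$, the method of \cite{RG} gives an unbiased estimator of $Q$ with finite
variance and finite expected cost. Calibration is therefore strictly harder than
unbiased estimation.

\begin{proof}
For $r>d$, minimise a piecewise polynomial interpolant of $g$ to obtain a certified
solver, and use Example~\ref{x:power}.

Let $r<d$, and suppose that a calibrated algorithm has expected cost $n<\infty$ at
$g=0$. For small $\eps$, the unit ball contains at least $\eps^{-d/r}/K$ disjoint
balls, each supporting an admissible bump $g_i$ with minimum $-\eps$. On input $0$,
one of these balls is visited with probability at most $Kn\eps^{d/r}$. Unless it is
visited, the runs on $0$ and on the corresponding $g_i$ agree. Since $F(Q)$ has mean
$1/2$ on both inputs, on input $0$ we have
\[
\E[F(0)-F(-\eps)]\le Kn\eps^{d/r}=o(\eps).
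\]
Fatou's lemma gives $\E F'(0)=0$, contradicting the positivity of the density.
\end{proof}

\subsection{Elliptic equations in any dimension}

Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary, let
$f,\phi\in C^\infty(\overline\Omega)$ be known, and fix $A>1$. For a coefficient $a$
with $a\ge1/A$ and $\|a\|_{C^r}\le A$, let $u_a,z_a\in H^1_0(\Omega)$ solve
\[
-\nabla\cdot(a\nabla u_a)=f,\qquad-\nabla\cdot(a\nabla z_a)=\phi,
\]
and put $Q(a)=\int_\Omega\phi u_a$. The weak formulations give
\begin{equation}\label{e:diff}
Q(a)-Q(a')=-\int_\Omega(a-a')\,\nabla u_a\cdot\nabla z_{a'} .
\end{equation}

\begin{theorem}\label{t:ell}
Let $r>0$ and $d\ge1$. For all sufficiently large $n$ there are a number
$\sigma_n\le Kn^{-r/d-1/2}$ and an algorithm, using at most $n$ evaluations of $a$ on
average, whose output has law $\cN(Q(a),\sigma_n^2)$ for every admissible $a$. If
$\nabla u_1\cdot\nabla z_1\not\equiv0$, then every algorithm of this cost, calibrated
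or not, has worst-case root mean square error at least $n^{-r/d-1/2}/K$.
\end{theorem}

Randomised complexity with a known operator and a sampled right-hand side was studied
in \cite{Heinrich}. Here the dependence on the data is nonlinear, and the error law is
prescribed. The proof uses the von Neumann--Ulam scheme \cite{FL} on a space of
difference quotients, through the embedding of de Leeuw \cite{deLeeuw}.

\begin{proof}
\emph{Step 1: a surrogate.}
Let $\beta=\min\{r,1\}/2$. Patch local polynomial interpolants on a grid of width $h$
with a smooth partition of unity. This uses $Kh^{-d}$ evaluations and gives a smooth
$a_h$ such that $e=a-a_h$ satisfies $\|e\|_\infty\le Kh^r$ and
$\|e\|_{C^\beta}\le Kh^{r-\beta}$ on $\overline\Omega$. For small $h$ we have
$a_h\ge1/(2A)$.

For a vector field $G$, let $TG=\nabla z$, where $z\in H_0^1(\Omega)$ solves
$-\nabla\cdot(a_h\nabla z)=\nabla\cdot G$. The Schauder estimates for equations in
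divergence form \cite[Theorems 8.16, 8.33 and 8.34]{GT} give
\[
\|TG\|_{C^\beta}\le K\|G\|_{C^\beta},\qquad
\|\nabla u_{a_h}\|_{C^\beta}+\|\nabla z_{a_h}\|_{C^\beta}\le K,
\]
and $\nabla u_a\in C^\beta$. Since $\nabla u_a=\nabla u_{a_h}+T(e\nabla u_a)$, for
small $h$ we have
\begin{equation}\label{e:neumann}
\nabla u_a=\sum_{k\ge0}G_k,\qquad G_0=\nabla u_{a_h},\quad G_{k+1}=T(eG_k).
\end{equation}
Let $\cC$ be the closure of the smooth vector fields in $C^\beta(\overline\Omega)$.
It is preserved by $T$, because $a_h$ and $\partial\Omega$ are smooth. It is preserved
by multiplication by $e$, because $r>\beta$. So every $G_k$ lies in $\cC$.

\medskip\noindent\emph{Step 2: a bounded unbiased estimator.}
Call the functionals
\[
G\mapsto G^i(x),\qquad G\mapsto\frac{G^i(x)-G^i(x')}{|x-x'|^\beta}\quad(x\ne x')
\]
\emph{probes}, where $G^i$ is a component of $G$, and norm $\cC$ by the supremum of
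their absolute values. For $G\in\cC$, the quotients tend uniformly to zero as
$|x-x'|\to0$. Thus $\cC$ embeds isometrically in the continuous functions vanishing at
infinity on the locally compact space of probes. By the Hahn--Banach and Riesz
theorems, for each probe $\pi$ there is a signed measure $\nu_\pi$ on probes, of total
variation at most $K$, with
\[
\pi(TG)=\int\pi'(G)\,\nu_\pi(d\pi')\qquad(G\in\cC).
\]
The admissible measures form a non-empty closed subset of a weak-star compact
metrisable ball. The usual measurable selection theorem lets us choose $\nu_\pi$
measurably in $\pi$ and in the grid values defining $a_h$.

By the product rule for differences, a probe of $eG$ is a linear combination of at
most two probes of $G$. The coefficients are bounded by $\|e\|_{C^\beta}$ and are
computed from at most two values of $a$. Sample a probe from the normalised
$|\nu_\pi|$, and then one of these terms. This produces a random probe $\pi''$ and a
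weight $\vartheta$, neither depending on $G$, with
\[
\pi(T(eG))=\E[\vartheta\,\pi''(G)],\qquad|\vartheta|\le Kh^{r-\beta}\le\tfrac12
\]
for small $h$. Iterating $k$ times and applying the last probe to the known field
$G_0$ gives an unbiased estimator of $\pi(G_k)$. It is bounded by $K2^{-k}$ and uses
at most $2k$ evaluations. Choose $k$ with probability $2^{-k-1}$ and divide by that
probability. By \eqref{e:neumann}, we obtain an unbiased estimator of any component of
$\nabla u_a(x)$, bounded by $K$, at expected cost at most $K$.

Now take $a'=a_h$ in \eqref{e:diff}, and sample $x$ uniformly from $\Omega$. This
gives an estimator $Y$, of expected cost at most $K$, with
\[
\E Y=\mu:=Q(a)-Q(a_h),\qquad|Y|\le S:=Kh^r .
\]

\noindent\emph{Step 3: an exactly Gaussian output.}
Draw $\xi$ with density proportional to $e^{|\xi|-\xi^2/2}$. Take a Poisson$(2|\xi|)$
number of independent copies of $Y$, and for each reject with probability
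$\frac12(1-\mathrm{sgn}(\xi)Y/S)$. Given $\xi$, the survival probability is
$e^{-|\xi|+\xi\mu/S}$. An accepted $S\xi$ therefore has law $\cN(\mu,S^2)$. The
overall acceptance probability is at least $1/\E e^{|Z|}$, where $Z\sim\cN(0,1)$, so
one accepted value has expected cost at most $K$. Average $\lceil h^{-d}\rceil$
independent accepted values and add $Q(a_h)$. The output is Gaussian with mean $Q(a)$
and standard deviation $S\lceil h^{-d}\rceil^{-1/2}$, at expected cost at most
$Kh^{-d}$. Choosing $h=(K/n)^{1/d}$ proves the first assertion.

\medskip\noindent\emph{Step 4: optimality.}
We adapt the standard lower bound for integration \cite{Novak}. Choose a ball in
$\Omega$ on which $\nabla u_1\cdot\nabla z_1$ is bounded away from zero. Place in it
$M=\lceil4n\rceil$ non-negative bumps $b_i$ with disjoint supports, of width of order
$M^{-1/d}$ and height a small multiple of $M^{-r/d}$. For independent fair signs
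$\varsigma_i$, the coefficient $a=1+\sum_i\varsigma_ib_i$ is admissible. As
$n\to\infty$, we have $\|a-1\|_{C^\beta}\to0$ uniformly in the signs. By the Schauder
estimate, $\nabla u_a\to\nabla u_1$ and $\nabla z_a\to\nabla z_1$ uniformly. So, by
\eqref{e:diff}, changing $\varsigma_i$ from $-1$ to $1$ changes $Q$ by at least
$M^{-r/d-1}/K$, in a direction that does not depend on the other signs.

With probability at least $1/2$, the algorithm visits at most $M/2$ supports. Given
its run, the unvisited signs are still independent and fair. On this event, Bessel's
inequality bounds the conditional variance of $Q$ below by $M^{-2r/d-1}/K$. The mean
square error is at least the expected conditional variance, which completes the
proof.
\end{proof}

\section{Conclusions}

A solver with known error guarantees can be randomised so that its error has an
exactly prescribed law, even if it fails in an unknown way on a quarter of its calls.
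For Gaussian and Pareto laws, the optimal black-box cost is determined, up to absolute
constants, by the overlap of the law with its translates. Scalar calibration at finite
expected cost is equivalent to integrability of the cost in the tolerance. Below that
barrier the equation matters: in terms of point evaluations, the elliptic problem can
still be calibrated at the optimal rate, and the Hamilton--Jacobi problem cannot be
calibrated at all.

These are complexity results. The constants in our wrapper are very large, and the
elliptic algorithm treats computation with the surrogate coefficient as free. Practical
versions of both remain to be developed. The critical case $r=d$ of
Theorem~\ref{t:hj} is also left open.

\end{document}
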